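# Nearly Tight Sample Bounds for Approximating the Complexity of Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wu, Song, Yuan and Wang asked how to predict the circuit complexity of a weakly noisy state from copies of it. We show how far their sample bounds can be improved. The task is to distinguish states close to the output of a depth-$R$ circuit on a line of $n$ qubits from states far from the output of every circuit with $\alpha nR$ gates, where $\alpha\ge2$. Assume that $n$ and $R$ exceed $\log(\alpha nR)$ by a ${\rm polylog}\,R$ factor. With joint measurements, we prove that $\tilde\Theta(nR/\log\alpha)$ copies are necessary and sufficient. If each measurement is restricted to a batch smaller than this by a polylogarithmic factor, the cost rises to $\tilde\Theta(nR)$, even for adaptive protocols. For polylogarithmic $R$ and $\alpha$, the lower bounds hold on outputs of polylogarithmic-depth circuits with Pauli noise of any rate up to $1/(n\,{\rm polylog}\,n)$. At depth $\log n$, which lies just outside the assumption above, we still obtain a lower bound of $n^{1-o(1)}$.

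## 1 Introduction

The complexity of a quantum state is the size of the smallest circuit that prepares it. It is used to classify phases of matter and to describe the growth of black-hole interiors [3]. A state prepared by $G$ gates can be learned from $\tilde O(G)$ copies [27]. Its complexity is a single number, so one may hope to estimate it from far fewer.

Wu et al. [26] studied this problem for weakly noisy states, which come from circuits of depth $\tilde R={\rm polylog}\,n$ with noise rate $p=O(1/n)$. Their algorithm measures one copy at a time. For constant accuracy and $\Theta(n)$ gates per layer, they state an upper bound of $O(n^3\tilde R\log n)$ copies. Their lower bound has order $(1-p)^{-O(\tilde R)}/n$, which is less than one in the weak-noise regime. Known constructions of state designs give a better lower bound, of roughly $R$ copies for recognizing depth $R$ (Appendix A).

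We therefore ask: *how many copies does complexity prediction need, and how many can be saved by accepting a rough approximation or by measuring copies jointly?*

For approximation factor $\alpha$, our answer is the following. Here $\lambda={\rm polylog}\,R$, and we assume $\lambda\log(\alpha nR)\le\min\{n,R\}$ (Theorem 3).

| Copies per measurement | Lower bound | Upper bound |
|---|---|---|
| unrestricted | $\dfrac{nR}{\lambda\log\alpha}$ | $O\Big(\dfrac{nR\log(nR)}{\log\alpha}\Big)$ |
| at most $\dfrac{nR}{\lambda\log(\alpha nR)}$ | $\dfrac{nR}{\lambda}$ | $O(nR\log(nR))$, from [14] |

Thus neither relaxation saves more than logarithmic factors alone, while the two together save a factor of about $\log\alpha$. For example, take $R=n$ and $\alpha=2^{n/(2\lambda)}$. One measurement on $n\,{\rm polylog}\,n$ copies solves the problem. A protocol that measures only $n$ copies at a time needs $\tilde\Omega(n^2)$ copies.

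The main tool concerns phase states with $K$-wise independent signs in dimension $d$. It is well known that $K/2$ copies cannot distinguish them from uniformly random phase states. For $d\ge K^{16}$, we show that they also withstand $\Omega(\log d)$ adaptive rounds of $\Omega(K)$ copies each, with error $2^{-\Omega(K)}+d^{-\Omega(1)}$ per round (Theorem 1). We then prepare such states on a line in nearly optimal depth, using circuits in which an isolated fault reveals almost nothing. This transfers the lower bounds to weakly noisy inputs (Theorem 4).

All results concern the number of copies. We make no claim about running time.

## 2 Theoretical Background

Logarithms have base two, and tildes in asymptotic notation hide powers of $\log(nR)$. Let $\mathcal U_{\mathcal A}(R)$ be the set of brickwork circuits with $R$ layers of arbitrary two-qubit gates on a line of $n$ qubits.

**Definition 1 (Circuit fidelities).** For an $n$-qubit state $\rho$, put
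$$F_R(\rho)=\max_{U\in\mathcal U_{\mathcal A}(R)}\langle 0|U^\dagger\rho U|0\rangle,\qquad F^{\rm all}_G(\rho)=\max_V\langle0|V^\dagger(\rho\otimes|0\rangle\langle0|)V|0\rangle .$$
Here $V$ ranges over circuits of at most $G$ two-qubit gates, with arbitrary connectivity and any number of ancillas.

For small $\epsilon$, the $\epsilon$-limited-structured (LS) complexity of [26] is at most the size of a depth-$R$ circuit exactly when $F_R(\rho)\ge1-\epsilon$.

**Definition 2 (Noisy circuit).** Fix a single-qubit Pauli channel that applies a nonidentity Pauli, called a *fault*, with probability $p$. In a noisy circuit, this channel acts independently on every qubit after every layer.

**Definition 3 ($t$-copy protocol).** In each round, the protocol applies a finite-outcome POVM to at most $t$ fresh copies. The POVM may depend on all earlier outcomes. Only classical information is kept between rounds.

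A distribution on $\{\pm1\}^d$ is *$K$-wise independent* if any $K$ coordinates are jointly uniform. We write $z^S=\prod_{x\in S}z_x$. We use three standard facts.

**Fact 1 (Hypercontractivity [20]).** If $f$ is a real polynomial of degree $j$ in uniform signs and $k\ge2$, then $\|f\|_k\le(k-1)^{j/2}\|f\|_2$.

**Fact 2 (Nets; see [27]).** For $G\ge n$ and constant $\delta>0$, any set of outputs of $G$-gate circuits contains a $\delta$-net, in Euclidean norm, of size $2^{O(G\log G)}$. At most $n+2G$ qubits need be considered.

**Fact 3 (Classical shadows [14]).** The fidelities of $\rho$ with $N\ge2$ given pure states can all be estimated to constant accuracy, with probability $0.99$, from $O(\log N)$ single-copy measurements.

## 3 Problem Statement

**Task 1 (Gap Structured Complexity Prediction, ${\rm GapSCP}(n,R,\alpha)$).** Given copies of $\rho$, satisfy the following with probability at least $2/3$.

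1. **(Completeness)** If $F_R(\rho)\ge0.99$, return `True`.
2. **(Soundness)** If $F^{\rm all}_{\alpha nR}(\rho)\le1/2$, return `False`.

Let $m_t$ be the least number of copies with which a $t$-copy protocol solves the task, and let $m_\infty$ be the unrestricted minimum.

Any algorithm that decides LS complexity at depth $R$, even with the fidelity gap $0.99$ versus $1/2$, solves Task 1. Our lower bounds therefore apply to it. The formal task in [26] is phrased through a surrogate loss function, whereas we work with LS complexity itself.

## 4 Hard instances and testing algorithm

### 4.1 Diluted phase states

Let $|\bot\rangle,|1\rangle,\dots,|d\rangle$ be orthonormal. For $0<\theta\le1/2$ and $z\in\{\pm1\}^d$, define
$$|\phi_z\rangle=\sqrt{1-\theta}\,|\bot\rangle+\sqrt\theta\,|\psi_z\rangle,\qquad|\psi_z\rangle=d^{-1/2}\sum_xz_x|x\rangle .$$

**Theorem 1 (Indistinguishability over many rounds).** Let $r,T,J\ge1$ be integers, and let $\mu,\mu'$ be $8r$-wise independent distributions on $\{\pm1\}^d$. Draw $z$ once, and make $J$ adaptive measurements, each on $T$ fresh copies of $\phi_z$. Let $\delta$ be the total variation distance between the outcome distributions for $z\sim\mu$ and $z\sim\mu'$.

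(a) If $J=1$, then $\delta\le2(eT\theta/r)^{r/2}$.

(b) If $T\theta\le r/12$ and $d\ge\max\{(8r)^{16},2^{256J}\}$, then $\delta\le6J(2^{-r}+d^{-1/8})$.

Part (a) is the usual moment-matching argument. Part (b) allows a factor of order $\log d$ more copies, so the moments of the full input need no longer match. The proof is in Appendix B.

### 4.2 Circuit construction

The next two lemmas show that the degree of independence controls the complexity. They are proved in Appendices C and D.

**Lemma 1.** There is an absolute constant $c$ with the following property. Let $b\ge2$, $d=2^b$, $2\le K'\le d$ and $\ell=\lceil\log(bK')\rceil$. There is a family of brickwork circuits, indexed by a key $\kappa$, on at most $b\ell^c$ qubits and of depth at most $(b+K')\ell^c$, such that:

(i) The output is $\phi_{z(\kappa)}$, where $|\bot\rangle$ and the $|x\rangle$ do not depend on $\kappa$.

(ii) For each $K\le K'$, some key distribution makes $z(\kappa)$ $K$-wise independent, and every state in its support can be prepared in depth $(b+K)\ell^c$.

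(iii) If exactly one fault occurs, the output has fidelity $1-\theta$ with a pure state that depends on the fault but not on $\kappa$.

Our hard inputs consist of $B\ge64$ independent blocks, with any remaining qubits idle:
$$|\Phi\rangle=|\phi_{z^{(1)}}\rangle\otimes\dots\otimes|\phi_{z^{(B)}}\rangle\otimes|0\cdots0\rangle,\qquad\theta=32/B.\tag{1}$$

**Lemma 2.** There is an absolute constant $C_1\ge1$ with the following property. Let $G\ge n$, let $K'\ge C_1G\log G/B$ be even, and let $d\ge64K'$. If the $z^{(i)}$ are independent and each is $K'$-wise independent, then $F^{\rm all}_G(\Phi)\le1/10$ with probability at least $0.99$.

### 4.3 Joint measurement algorithm

Let $\mathcal N$ be a finite set of unit vectors. For $\varphi\in\mathcal N$, consider measuring each of $m$ copies with $\{|\varphi\rangle\langle\varphi|,\,I-|\varphi\rangle\langle\varphi|\}$. Let $P_\varphi$ project onto the event that the first outcome occurs at least $0.95m$ times. Put $A=\sum_{\varphi\in\mathcal N}P_\varphi$.

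**Algorithm 1.**

1. Use $O(1)$ swap tests to distinguish ${\rm Tr}\rho^2\ge0.96$ from ${\rm Tr}\rho^2\le0.9$, with error $0.01$. In the second case return `False`.
2. On $m$ fresh copies, measure the spectral projector $\Pi$ of $A$ for the interval $[0.01,\infty)$. Return `True` exactly when it accepts.

**Theorem 2.** Let $a\ge2^{80}$. For some $m=O(1+\log|\mathcal N|/\log a)$, Algorithm 1 satisfies the following with probability at least $0.9$.

- It returns `True` if $\langle\varphi|\rho|\varphi\rangle\ge0.98$ for some $\varphi\in\mathcal N$.
- It returns `False` if $\langle\chi|\rho|\chi\rangle\le2/3$ for every unit vector $\chi=\sum_\varphi c_\varphi\varphi$ with $\sum_\varphi|c_\varphi|\le a$.

The proof is in Appendix E.

## 5 Theoretical Performance Guarantee

### 5.1 Sample Complexity

**Theorem 3.** There is an absolute constant $C$ such that the following holds with $\lambda=(\log R)^C$. Suppose that $R\ge C$, $\alpha\ge2$ and
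$$\lambda\log(\alpha nR)\le\min\{n,R\}.\tag{2}$$

(a) For unrestricted measurements,
$$\frac{nR}{\lambda\log\alpha}\le m_\infty\le\frac{CnR\log(nR)}{\log\alpha}.$$

(b) For $1\le t\le nR/(\lambda\log(\alpha nR))$,
$$\frac{nR}{\lambda}\le m_t\le CnR\log(nR).$$

*Proof of the upper bounds.* Let $\mathcal N$ be a $0.01$-net of depth-$R$ states, so that $\log|\mathcal N|=O(nR\log(nR))$. In the completeness case, some point of $\mathcal N$ has fidelity at least $0.98$ with $\rho$. In the soundness case, all points have fidelity at most $1/2$. Fact 3 gives the upper bound in (b), and also the one in (a) when $\alpha$ is bounded.

Now let $\chi=\sum c_\varphi\varphi$ be a unit vector with $a'=\sum|c_\varphi|\le a$. Sample $M$ terms $\varphi_i$ with probabilities $|c_\varphi|/a'$, and let $\omega_i$ be the phases of their coefficients. The vector $v=(a'/M)\sum_i\omega_i\varphi_i$ satisfies $\mathbb E\|v-\chi\|^2\le a^2/M$. Hence for a power of two $M=O(a^2)$, some sample has $\|v-\chi\|\le0.01$.

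A linear combination of unitaries [7] prepares $v/a'$ in the branch where the ancillas are zero, using $O(M(nR+\log M))$ gates. Exact amplitude amplification [5] with $O(a)$ rounds then prepares $v/\|v\|$ with clean ancillas. This state is within $0.02$ of $\chi$ and costs $O(a^4nR)$ gates.

Take $a$ to be a small constant times $\alpha^{1/4}$. In the soundness case, every such $\chi$ then has $\langle\chi|\rho|\chi\rangle\le0.52$. Theorem 2 gives the upper bound in (a). ∎

*Proof of the lower bounds.* With $c$ from Lemma 1, set
$$u=\lceil(\log R)^{c+1}\rceil,\qquad r=\lfloor R/(16u)\rfloor,\qquad 
b=\begin{cases}\lceil\log(\alpha R^4)\rceil&\text{for (a)},\\ 256\lceil\log(\alpha nR)\rceil&\text{for (b)}.\end{cases}$$
Divide the line into $B=\lfloor n/h\rfloor$ blocks of $h=2bu$ qubits, and put $d=2^b$. For large $C$, condition (2) gives
$$h\le R,\qquad B\ge64,\qquad r\ge3\log(\alpha nR),\qquad rB=\Omega\big(nR/(bu^2)\big).$$

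For the *low ensemble*, use (1) with independent blocks from Lemma 1, taking both independence parameters there equal to $8r$. Since $\ell=O(\log R)$, we have $\ell^c\le u$. Every state of this ensemble has depth at most $(b+8r)u\le R$.

For the *high ensemble*, keep the same basis vectors and draw the signs uniformly. With $G=\alpha nR$, put
$$K'=2\lceil C_1G\log G/B\rceil=O(\alpha hR\log(\alpha nR))=O(\alpha R^3).\tag{3}$$
Then $64K'\le\alpha R^4\le d$, so Lemma 2 applies. A correct protocol therefore distinguishes the two ensembles with advantage at least $1/3-0.01>0.3$.

Change the distribution of one block at a time. After conditioning on their signs, the other blocks are known ancillas attached to each copy. The total advantage is thus at most $B$ times the bound in Theorem 1.

For (a), the advantage on $m$ copies is at most $2B(em\theta/r)^{r/2}$. This is at most $0.1$ whenever
$$m\le\frac{rB}{32e}(20B)^{-2/r}.\tag{4}$$
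Here $(20B)^{-2/r}\ge1/4$ and $b\le6\log\alpha\log R$, which proves (a).

For (b), take $J=b/256$ and $T=\lfloor rB/384\rfloor$. The hypotheses of Theorem 1(b) hold, and $J$ measurements on $T$ copies each have advantage at most
$$6BJ(2^{-r}+d^{-1/8})\le12nR\,(nR)^{-3}<0.1.$$
For large $C$, the assumption on $t$ gives $t\le T/2$. Consecutive rounds of a $t$-copy protocol can be grouped into single measurements on $T$ copies, with every group except the last using at least $T/2$ of them. A protocol with at most $JT/2$ copies needs at most $J$ groups. Hence $m_t>JT/2=\Omega(nR/u^2)$. ∎

### 5.2 Weakly Noisy Inputs

The high ensemble above may need deep circuits. Noise inside a circuit could also reveal its gates to the tester. The next theorem addresses both points.

**Theorem 4.** For every $k\ge1$ there is $k'$ such that the following holds for large $n$. Let $\lfloor\log n\rfloor\le R\le\log^kn$ and $2\le\alpha\le\log^kn$. Fix any single-qubit Pauli channel with $p\le1/(n\log^{k'}n)$. Suppose the input is promised to be the output of a brickwork circuit of depth at most $\log^{k'}n$ with this noise.

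(a) If (2) holds, both lower bounds of Theorem 3 remain valid.

(b) Whether or not (2) holds, and in particular for $R=\lfloor\log n\rfloor$, Task 1 needs $n^{1-o(1)}$ copies, even with joint measurements.

*Proof.* Use the parameters above, taking the first value of $b$ for part (b). For that value, $h\le R$, $B\ge64$ and (3) hold for large $n$ without condition (2).

Apply Lemma 1 with $K'$ from (3). Since $\ell=O_k(\log R)$, we still have $\ell^c\le u$. Use $K=8r$ for the low ensemble and $K=K'$ for the high ensemble. The two ensembles now share one circuit layout, of depth $\tilde R\le(b+K')u={\rm polylog}\,n$.

Without noise, the previous proof applies unchanged. For part (b), we have $r\ge\log n/{\rm poly}(\log\log n)$ and $B=n^{1-o(1)}$, so the right side of (4) is $n^{1-o(1)}$.

Put $\zeta=pn\tilde R$, and choose $k'$ so that $\tilde R\le\log^{k'}n$ and $\zeta\le10^{-6}/(hR)$. A copy is fault-free with probability at least $1-\zeta$, so noise preserves the completeness and soundness conditions.

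All the claimed bounds concern $m\le nR$ copies, for which $m/B\le2hR$. The probability that some block of some copy has two or more faults is at most
$$mB(ph\tilde R)^2\le m\zeta^2/B\le2hR\zeta^2.$$
Otherwise, replace each faulty block by the key-independent state of Lemma 1(iii). If there are $f$ faulty blocks, this changes the full input by at most $\sqrt{1-(1-\theta)^f}\le\sqrt{\theta f}$ in trace distance. Since $\mathbb Ef\le m\zeta$, the total error is at most
$$2hR\zeta^2+\sqrt{32m\zeta/B}\le2hR\zeta^2+8\sqrt{hR\zeta}<0.01.$$

A tester holding noiseless copies can sample the faults, make these replacements, and apply the faults on idle qubits. It does this one copy at a time and without knowing the keys. Noise therefore increases the best advantage by at most $0.02$, which leaves it below $0.3$. ∎

## 6 Conclusion

Under condition (2), the sample cost of single-copy complexity prediction, the model of [26], is $nR$ up to logarithmic factors. This many copies also suffice to learn a depth-$R$ state. Doing substantially better requires both a very coarse approximation and a measurement on nearly $nR/\log\alpha$ copies at once.

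Our upper and lower bounds differ by a factor $O(\log(nR)\,{\rm polylog}\,R)$, which remains to be closed. Theorem 4 also stops a polylogarithmic factor short of the noise rate $1/n$, at which a typical copy contains many faults.

## Appendix A. Comparison with related works

Zhao et al. [27] prove nearly linear lower bounds for learning states of bounded gate complexity. These do not imply lower bounds for testing. Landau and Liu [17] give a complexity tester for shallow lattice circuits. Shallow unitary designs [8, 18, 22] yield testing lower bounds equal to the design order, which is at most about $R$ at depth $R$. To our knowledge, neither the dependence on $\alpha$ nor the threshold in $t$ in Theorem 3 was known.

The closest lower bounds concern matrix product states. Soleimanifar and Wright [24] used products of weakly excited blocks as hard instances. Lovitz and Lowe [19] obtained bounds nearly linear in $n$ for one-sided error, and Wang [25] did so for two-sided error using moment matching. The lower bound in Theorem 3(a) follows this pattern. Those works constrain bond dimension, whereas we need blocks that are shallow in one ensemble and far from all small circuits in the other.

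Phase states with limited independence appear in [4, 8]. Alrabiah et al. [1] derive testing lower bounds for codeword phase states under joint measurements. Arunachalam et al. [2] found a gap between separable and joint measurements for learning low-degree phase states. Dujmovic et al. [9] attack a phase-state design by extracting one linear equation in its seed from each copy. Theorem 1(b) limits every such attack: it holds for every distribution with the stated independence and allows adaptive measurements on large batches.

The proof of Theorem 1(b) uses transcript likelihoods as in [6], the level inequality of [15] in the spirit of [11], and truncation of unusually informative steps as in [10]. Its new ingredient is the fourth-moment bound in Lemma 3(b).

Algorithm 1 thresholds a sum of projectors, as does the $O(\log|\mathcal N|)$-copy test of Harrow, Lin and Montanaro [13]. Our addition is the saving of $\log a$. The sampling argument in Section 5.1 is Maurey's [21]. Lemma 1 lays out Siegel's expander hashing [23] on a line, using the expander of Kalev and Ta-Shma [16], which builds on [12].

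## Appendix B. Proof of Theorem 1

### B.1 Truncation

Expand $\phi_z^{\otimes T}$ over words in $(\{\bot\}\cup[d])^T$. Group the words by the set $S\subseteq[d]$ of letters that occur an odd number of times. This gives
$$|\phi_z\rangle^{\otimes T}=\sum_S\sqrt{\tilde w(S)}\,z^S|S\rangle,$$
where the probability distribution $\tilde w$ and the orthonormal vectors $|S\rangle$ do not depend on $z$.

The weight of $|S|>r$ is at most $\binom Tr\theta^r\le(eT\theta/r)^r$. Let $w$ be $\tilde w$ conditioned on $|S|\le r$, and put
$$|\Psi_z\rangle=\sum_S\sqrt{w(S)}\,z^S|S\rangle,\qquad D=\sum_Sw(S)|S\rangle\langle S|.$$
The trace distance between $\Psi_z$ and $\phi_z^{\otimes T}$ is at most $(eT\theta/r)^{r/2}$. Under both $\mu$ and $\mu'$, the mean of $|\Psi_z\rangle\langle\Psi_z|$ is $D$. This proves part (a).

From now on assume the hypotheses of part (b). The truncation error is then at most $2^{-r}$ per round.

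Suppose $x\notin S$. In a word with odd set $S\cup\{x\}$, replace the first $x$ by $\bot$. The result has odd set $S$ and has at most $T$ preimages. Each preimage has $\theta/((1-\theta)d)$ times its weight. Consequently
$$w(S\cup\{x\})\le\gamma\,w(S),\qquad\gamma:=r/d\le d^{-15/16}/8.\tag{5}$$

### B.2 One round under a biased prior

Refining measurements only increases distinguishability. We may therefore consider a rank-one POVM $\{|e_o\rangle\langle e_o|\}$, with nonzero elements, on the support of $D$. Define
$$\pi(o)=\langle e_o|D|e_o\rangle,\qquad L_o(z)=|\langle e_o|\Psi_z\rangle|^2/\pi(o).$$

**Lemma 3.** Let $\nu$ be a probability distribution with $\nu\le d^{r/8}\mu$ pointwise. Then

(a) $\mathbb E_{o\sim\pi}|\mathbb E_\nu L_o-1|\le d^{-1/8}$;

(b) $\mathbb E_{o\sim\pi}\mathbb E_\nu L_o^2\le2^{31r}$.

*Proof.* Write $\hat\nu(S)=\mathbb E_\nu z^S$ and $W_j=\sum_{|S|=j}\hat\nu(S)^2$. For $1\le j\le4r$, let $k=2\lfloor4r/j\rfloor$, so that $4r/j\le k\le8r/j$. Put $f=\sum_{|S|=j}\hat\nu(S)z^S$. The polynomial $f^k$ is nonnegative and has degree at most $8r$, so its mean under $\mu$ is its uniform mean. By Fact 1,
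$$W_j=\mathbb E_\nu f\le\big(d^{r/8}\,\mathbb E_\mu f^k\big)^{1/k}\le d^{j/32}(8r)^{j/2}\sqrt{W_j}.$$
Together with $W_0=1$, this gives
$$W_j\le\beta^j\quad(0\le j\le4r),\qquad\beta:=d^{1/8}.\tag{6}$$

**(a)** The quantity to be bounded is at most $\|X\|_1$, where $X=\mathbb E_\nu|\Psi_z\rangle\langle\Psi_z|-D$. The diagonal of $X$ vanishes, and its other entries are $\sqrt{w(S)w(S')}\,\hat\nu(S\triangle S')$.

Split $X$ according to $I=S\cap S'$ and the sizes $i=|S\setminus I|$ and $i'=|S'\setminus I|$. Put $j=i+i'\ge1$. Each piece has rank at most $d^{\min(i,i')}\le d^{j/2}$. By (5), its Frobenius norm is at most $w(I)\gamma^{j/2}(2^jW_j)^{1/2}$. Its trace norm is therefore at most $w(I)y^j$, where
$$y=(2\beta\gamma\sqrt d)^{1/2}\le d^{-5/32}/2.$$
Summing over the pieces gives $\|X\|_1\le\sum_{j\ge1}(j+1)y^j\le4y\le d^{-1/8}$.

**(b)** Write $L_o=|\sum_Sc_o(S)z^S|^2$, where $c_o(S)=\langle e_o|S\rangle\sqrt{w(S)/\pi(o)}$. Then
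$$\sum_S|c_o(S)|^2=1,\qquad\mathbb E_{o\sim\pi}\,c_o(S)\overline{c_o(S')}=w(S)\,\mathbf 1[S=S'].\tag{7}$$
Expanding the fourth power,
$$\mathbb E_\nu L_o^2=\sum_{S_1,\dots,S_4}\hat\nu(S_1\triangle\cdots\triangle S_4)\,c_o(S_1)c_o(S_2)\overline{c_o(S_3)c_o(S_4)}.$$

For each nonempty $P\subseteq\{1,2,3,4\}$, let $V_P$ be the set of points that lie in $S_i$ exactly for $i\in P$. Fix the fifteen sizes $|V_P|$. There are at most $(r+1)^{15}\le2^{15r}$ choices.

Colour the points of $[d]$ independently and uniformly with the fifteen colours $P$. Keep a term only if each $V_P$ consists of points of colour $P$. All terms with the fixed sizes are kept with the same probability, which is at least $15^{-4r}\ge2^{-16r}$. It thus suffices to prove, for each colouring, that the sum $Z_o$ of the kept terms satisfies $\mathbb E_o|Z_o|\le1$. In $Z_o$, the variables $V_P$ range independently over the subsets of the given sizes in disjoint colour classes.

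The symmetric difference of the $S_i$ is $\bigcup_{|P|\text{ odd}}V_P$. Let $j\le4r$ be its size. Some $S_i$, determined by the fixed sizes, contains at least $j/4$ of its points. Up to relabelling and complex conjugation, we may take it to be $S_1$. Sum over the single variable $V_{\{1\}}$ to define
$$H_o=\sum_{V_{\{1\}}}\hat\nu\Big(\bigcup_{|P|\text{ odd}}V_P\Big)\,c_o\Big(\bigcup_{P\ni1}V_P\Big).$$
This is a function of those $V_P$ with $P\ne\{1\}$ for which $|P|$ is odd or $1\in P$. By (5),
$$w(S_1)\le\gamma^{j/4}\,w\Big(\bigcup_{P\ni1,\ |P|\text{ even}}V_P\Big).$$
The cross terms in $\mathbb E_o|H_o|^2$ vanish by (7), and a union of sets $V_P$ determines its parts through the colouring. Summing over the odd and even variables separately, and using (6), gives
$$\mathbb E_o\|H_o\|_2^2\le\gamma^{j/4}W_j\le(\beta\gamma^{1/4})^j\le1 .$$

Now $Z_o$ is the sum, over the remaining fourteen variables, of $H_o\,c_o(S_2)\overline{c_o(S_3)c_o(S_4)}$. Each of the last three factors has $\ell_2$ norm at most one as a function of its own variables.

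Every variable occurs in at least two of the four factors. Indeed, if $P=\{i\}$ or $P=\{1,i\}$ with $i\ne1$, then $V_P$ occurs in $H_o$ and in $c_o(S_i)$. Every other remaining $P$ contains at least two of $2,3,4$.

For two or more functions, $\sum_v\prod_i|f_i(v)|\le\prod_i\|f_i\|_2$. Applying this to one variable at a time gives $|Z_o|\le\|H_o\|_2$. Hence $\mathbb E_o|Z_o|\le1$. ∎

### B.3 Adaptive rounds

Let $\mathbb P_0$ be the distribution of the transcript when every batch is $D$. Let $\mathbb P_\mu$ be its distribution when every batch is $\Psi_z$, for a single $z\sim\mu$. Put $\Lambda=2^{32r}$. For a partial transcript $\tau=(o_1,\dots,o_i)$, define
$$g_\tau(z)=\prod_{l\le i}L_{o_l}(z)\,\mathbf 1[L_{o_l}(z)\le\Lambda],\qquad M_\tau=\mathbb E_\mu g_\tau,$$
where each factor refers to the POVM chosen in that round. Then $M_\emptyset=1$ and $\mathbb P_\mu(\tau)\ge\mathbb P_0(\tau)M_\tau$. In particular, $\mathbb E_{\mathbb P_0}M_\tau\le1$ at each length.

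For $i<J$, consider the probability distribution $\nu=\mu\,(1+g_\tau)/(1+M_\tau)$. It satisfies $\nu\le\Lambda^J\mu\le d^{r/8}\mu$. Since $\mathbb E_\mu L_o=1$,
$$M_{\tau o}-M_\tau=(1+M_\tau)\,\mathbb E_\nu(L_o-1)-\mathbb E_\mu\big[g_\tau L_o\mathbf 1[L_o>\Lambda]\big].$$
The last expectation is at most $(1+M_\tau)\,\mathbb E_\nu L_o^2/\Lambda$. Lemma 3 therefore gives
$$\mathbb E_{o\sim\pi}|M_{\tau o}-M_\tau|\le(1+M_\tau)(d^{-1/8}+2^{-r}).$$
Averaging over $\tau$ and summing over rounds, we obtain, with $\tau$ now a full transcript,
$$d_{\rm TV}(\mathbb P_\mu,\mathbb P_0)\le\mathbb E_{\mathbb P_0}(1-M_\tau)_+\le2J(d^{-1/8}+2^{-r}).$$
Undoing the truncation of Section B.1 adds at most $J2^{-r}$. The same bound holds for $\mu'$ with the same $\mathbb P_0$, which proves part (b). ∎

## Appendix C. Proof of Lemma 1

Let $s=4\ell$, and choose a prime $q$ with $2bs<q\le4bs$. Since $\ell\ge2$, we have $qK'\le16\ell\,2^\ell<2^s$. Identify $x\in\{0,1\}^b$ with the polynomial over $\mathbb F_q$ that has these coefficients. Its *jet* at $y\in\mathbb F_q$ is
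$${\rm jet}_y(x)=\big(x(y),x'(y),\dots,x^{(s-1)}(y)\big).$$

The following lemma is due to Kalev and Ta-Shma [16]. We include a proof for these parameters.

**Lemma 4.** For every nonempty set $\mathcal X$ of at most $K'$ such polynomials, some pair $(y,{\rm jet}_y(x))$ arises from exactly one $x\in\mathcal X$.

*Proof.* Fewer than $2^s$ jets occur, so some nonzero multilinear polynomial $Q_0(Y_0,\dots,Y_{s-1})$ vanishes on all of them. Let $Q_{i+1}$ be the derivative of $Q_i$ in its highest variable, continuing until a nonzero constant is reached. The univariate polynomial $Q_i[x]=Q_i(x,x',\dots)$ has degree less than $q/2$. In particular, $Q_0[x]=0$ for $x\in\mathcal X$.

For each $x\in\mathcal X$, take the first $i\ge1$ with $Q_i[x]\ne0$. Mark the more than $q/2$ pairs $(y,{\rm jet}_y(x))$ for which $Q_i[x](y)\neq0$.

A marked pair determines $i$, as the first index for which $Q_i$ is nonzero at the jet. It also determines $x$. To see this, let $Y_k$ be the highest variable of $Q_{i-1}$. Differentiating the identity $Q_{i-1}[x]=0$ a total of $l\ge1$ times expresses $Q_i[x]\,x^{(k+l)}$ through lower derivatives. All derivatives of $x$ at $y$ are thus determined, and Taylor's formula applies because $b\le q$.

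So more than $q|\mathcal X|/2$ distinct pairs occur among the $q|\mathcal X|$ pairs counted with multiplicity. One of them occurs exactly once. ∎

**The circuit.** Arrange $q$ cells on the line, indexed by $y\in\mathbb F_q$. Each cell has one *flag* qubit and ${\rm poly}(\ell)$ *data* qubits. The data consist of an activity bit, a carrier bit, a register for $s$ elements of $\mathbb F_q$, and scratch space. Routing uses SWAP gates, and the names flag and data follow the swapped contents.

1. In the first layer, one gate prepares $\sqrt{1-\theta}\,|00\rangle+\sqrt\theta\,|11\rangle$ on the first flag and the first activity bit.
2. One chain of CNOTs copies this flag to all flags. Another copies this activity bit to all activity bits.
3. In the first $b$ cells, apply a Hadamard gate to the carrier, controlled on the activity bit. These carriers hold $x$.
4. Run $2q$ rounds of alternating carrier swaps between neighbouring cells, so that each carrier visits each cell. On the first visit of a coefficient of $x$ to cell $y$, add its contribution to ${\rm jet}_y(x)$ into the register.
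5. Read the activity bit and register of cell $y$ as an element $v_y$ of a binary field with $1+s\lceil\log q\rceil$ bits. For $j=1,\dots,K'$, compute $v_y^j$ reversibly by repeated squaring. Apply CZ between the flag and each bit of $v_y^j$ selected by the key string $\kappa_{y,j}$, and then uncompute. All cells do this in parallel.

Each local operation takes ${\rm poly}(\ell)$ gates and space. Since $q=O(b\ell)$, the width is $b\,{\rm poly}(\ell)$ and the depth is $(b+K')\,{\rm poly}(\ell)$. Fix the schedule so that the key only chooses between CZ and the identity at fixed locations.

**Property (i).** In the branch that starts from $|00\rangle$, every $v_y$ is zero and no phase arises. In the other branch, the carriers retain $x$, each $v_y(x)$ is nonzero, and the sign is
$$z_x=(-1)^{\sum_{y,j}\kappa_{y,j}\cdot v_y(x)^j}.$$
The dot denotes the inner product of bit strings.

**Property (ii).** Choose $\kappa_{y,j}$ uniformly for $j\le K$, and set it to zero for $j>K$. The iterations with $j>K$ then act as the identity and can be omitted, which gives the depth bound.

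Let $1\le|\mathcal X|\le K$, and take $y$ from Lemma 4. The values $v_y(x)$ that occur an odd number of times over $x\in\mathcal X$ form a nonempty set of at most $K$ distinct nonzero field elements. By the Vandermonde determinant, $\sum_{x\in\mathcal X}v_y(x)^j\ne0$ for some $1\le j\le K$. Hence $\prod_{x\in\mathcal X}z_x$ is unbiased. As this holds for every such $\mathcal X$, the signs are $K$-wise independent.

**Property (iii).** Let $V$ be the unitary that follows the first gate, including the fault. The output has fidelity $1-\theta$ with $V|0\cdots0\rangle$. We claim that this vector does not depend on $\kappa$.

Apart from routing, flags and data interact in $V$ only through the key's CZ gates. If the fault hits a data qubit, all flags remain zero, so these gates act trivially. If the fault hits a flag, then by induction over the gates the data evolve as in the fault-free zero branch. Each CZ then meets a bit of $v_y^j=0$ and again acts trivially. ∎

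## Appendix D. Proof of Lemma 2

Fix a unit vector $\chi_0$ on the system and ancillas. Contract the blocks one at a time by setting $\chi_i=(\langle\phi_{z^{(i)}}|\otimes I)\chi_{i-1}$. Call block $i$ *lucky* if $\|\chi_i\|^2>(1-\theta/4)\|\chi_{i-1}\|^2$.

Condition on the earlier blocks. We may assume $\chi_{i-1}\ne0$. Put $\xi=\chi_{i-1}/\|\chi_{i-1}\|$ and $z=z^{(i)}$. If the block is lucky, then
$$\xi=\phi_z\otimes\eta+\eta',\qquad0.9\le\|\eta\|\le1,\qquad\|\eta'\|\le\sqrt\theta/2.$$
Let $P$ project block $i$ onto the span of $|1\rangle,\dots,|d\rangle$. It follows that
$$\|P\xi\|\le1.5\sqrt\theta,\qquad\|(\langle\psi_z|\otimes I)\xi\|\ge0.4\sqrt\theta.$$
So $P\xi\neq0$ and $\langle\psi_z|\sigma|\psi_z\rangle>1/16$, where $\sigma$ is the reduced state of $P\xi/\|P\xi\|$ on block $i$. The state $\sigma$ does not depend on $z$.

Since $\psi_z$ is real, we may replace $\sigma$ by its real part, which is a mixture of real pure states. Convexity, $K'$-wise independence and Fact 1 give
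$$\mathbb E\,\langle\psi_z|\sigma|\psi_z\rangle^{K'/2}\le(K'/d)^{K'/2}.$$
The conditional probability of being lucky is therefore at most $(16K'/d)^{K'/2}\le2^{-K'}$.

The probability that at least half of the blocks are lucky is at most $2^{B-K'B/2}$. Otherwise,
$$|\langle\chi_0|\Phi\otimes0\rangle|^2\le\|\chi_B\|^2\le(1-\theta/4)^{B/2}\le e^{-4}.$$
Take a union bound over a $0.1$-net of the outputs of $G$-gate circuits. By Fact 2, the failure probability is below $0.01$ for large $C_1$. Outside this event, $F_G^{\rm all}(\Phi)\le(e^{-2}+0.1)^2<1/10$. ∎

## Appendix E. Proof of Theorem 2

Choose $m=O(1+\log|\mathcal N|/\log a)$ to exceed a large constant and to satisfy $|\mathcal N|a^{-m/20}\le10^{-4}$. For projectors $E,P$ and a state $\sigma$, the triangle inequality in Frobenius norm gives
$$\sqrt{{\rm Tr}(E\sigma)}\le\|EP\|+\sqrt{1-{\rm Tr}(P\sigma)}.\tag{8}$$

**Completeness.** We have ${\rm Tr}\rho^2\ge0.98^2>0.96$, and ${\rm Tr}(P_\varphi\rho^{\otimes m})\ge0.99$ by Hoeffding's inequality. Since $P_\varphi\le A$,
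$$\|(I-\Pi)P_\varphi\|^2\le\|(I-\Pi)A(I-\Pi)\|\le0.01.$$
By (8), step 2 rejects with probability at most $0.04$.

**Soundness.** If the largest eigenvalue of $\rho$ is at most $0.9$, step 1 rejects with probability at least $0.99$. Otherwise, let $\psi$ be the top eigenvector. Let $v$ be the point nearest to $\psi$ in the convex set
$$\mathcal C=\Big\{\sum_\varphi c_\varphi\varphi:\ \sum_\varphi|c_\varphi|\le a/2\Big\}.$$

If $\|\psi-v\|\le1/2$, then $\chi=v/\|v\|$ has coefficient sum at most $a$ and $|\langle\chi|\psi\rangle|^2\ge3/4$. This would give $\langle\chi|\rho|\chi\rangle>2/3$, contrary to assumption. Hence $\|\psi-v\|>1/2$.

Put $\xi=(\psi-v)/\|\psi-v\|$. The nearest point $v$ maximizes ${\rm Re}\langle\xi|\cdot\rangle$ over $\mathcal C$. So for every $\varphi\in\mathcal N$,
$$0\le\frac a2|\langle\xi|\varphi\rangle|\le{\rm Re}\langle\xi|v\rangle={\rm Re}\langle\xi|\psi\rangle-\|\psi-v\|\le\frac12 .$$
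It follows that $|\langle\xi|\varphi\rangle|\le1/a$ and $|\langle\xi|\psi\rangle|\ge1/2$. The second inequality gives $\langle\xi|\rho|\xi\rangle>1/5$.

Let $Q$ project onto the event that at least $m/10$ copies are found in the state $\xi$. By Hoeffding's inequality, ${\rm Tr}(Q\rho^{\otimes m})\ge0.99$.

Both $Q$ and $P_\varphi$ are sums of at most $2^m$ product projectors, one for each outcome pattern. For any pair of these patterns, at least $m/20$ positions project onto $\xi$ in one and onto $\varphi$ in the other. Therefore $\|P_\varphi Q\|\le4^ma^{-m/20}$. Using $\Pi\le100A$ and $a\ge2^{80}$,
$$\|\Pi Q\|^2\le100\,\|QAQ\|\le100\,|\mathcal N|\,16^ma^{-m/10}\le100\,|\mathcal N|\,a^{-m/20}\le0.01 .$$
By (8), step 2 accepts with probability at most $0.04$. ∎
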